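# ONE ARBITRARILY SMALL HOLE CAN REMOVE THE CONTACT STRESS OF A HEAVY BODY IN PLANE LINEAR ELASTICITY

Claude

*Autonomous unpublished manuscript*

We ask how much one small hole of unrestricted shape can change a quasistatic unilateral contact process with Tresca friction. The body is plane, homogeneous, isotropic and linearly elastic, and it is clamped away from the contact boundary. For body forces which, near the hole, are analytic in space or have separated variables, all limit effects of a shrinking hole are determined. The hole can imitate any displacement of the foundation whose time dependence is generated by the body force. One simply connected hole with vanishing perimeter suffices. Under self-weight such a hole can lift the body off the foundation throughout the process. Under positive proportional loading it can approximate any pressure profile. Consequently, if the perimeter and hole-number constraints leave room for one more hole in the loaded region, the contact stress functional has infimum $0$ or $-\infty$. A nonzero limit effect requires unbounded elastic energy, so it is a property of the linear model.

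**Keywords:** quasistatic contact, Tresca friction, small hole, self-weight, topology optimization.

## 1. Introduction

Topological sensitivity analysis rests on the principle that a small traction-free hole has a small effect. In the plane, a hole of fixed shape and size $\rho$ perturbs the distant displacement by $O(\rho^2)$ if the loads are regular. The leading coefficient gives the topological derivative (Sokołowski and Żochowski, 1999; Garreau *et al.*, 2001). Higher order terms are studied by Baumann and Sturm (2021), and uniformity in the moduli of an inclusion by Ammari *et al.* (2012). Elastic inclusions of arbitrary shape and bounded contrast are treated by Beretta *et al.* (2012). For conductivity without sources, Kohn *et al.* (2008) obtain a bound independent of both shape and contrast. In all these results the effect disappears with the inclusion.

For contact problems the method is developed by Sokołowski and Żochowski (2005), and it is used in recent algorithms (Tan *et al.*, 2025). Myśliński (2012) applies it to a quasistatic problem with Tresca friction and a body force. There a weighted integral of the normal contact stress is minimized over domains with bounded volume, perimeter and number of holes. The existence of a minimizer is inferred from the results of Šverák (1993) and Chambolle (2003), and optimality is tested with circular holes. The admissible class, however, contains small holes of every shape. This distinguishes it from the uniformly regular classes in which existence is known in the presence of body forces (Hinz *et al.*, 2020).

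It is therefore natural to ask *which contact stresses can be produced by one admissible hole as its diameter and perimeter tend to zero*. We have not found this question in the literature. We answer it for a homogeneous isotropic body clamped away from the contact boundary.

- Theorem 1 describes all limit effects when the body force is locally analytic in space or has separated variables. Unless the force vanishes near the hole, they form an infinite-dimensional space.
- Theorem 2 gives conditions under which the contact pressure can be removed exactly or prescribed approximately. Self-weight suffices for its removal, whatever the surface tractions.
- Theorem 3 determines the optimal value at a given time for a general square integrable body force, provided that one more hole is admissible where this force acts. In particular, the existence assertion of Myśliński (2012, Section 2.2) fails without further hypotheses.

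Our holes contain small pieces of the body attached by thin arms. The weight of each piece exerts a couple, which a cascade of notches amplifies. The large effect of loads near a crack tip is familiar from the weight functions of Bueckner (1970). Mechanisms are used to realize prescribed elastic responses by Camar-Eddine and Seppecher (2003), with high-contrast microstructures in three dimensions. Small inclusions with a large effect occur for the Helmholtz equation through resonance (Kohn *et al.*, 2010). Here there is no inertia, and only one material and one hole are available.

Section 2 states the contact and optimization problems. Section 3 contains the construction, and Section 4 applies it to the contact stress.

We identify $\mathbb R^2$ with $\mathbb C$ and write $x^\perp=(-x_2,x_1)$, $\operatorname{rot}v=\frac12(\partial_1v_2-\partial_2v_1)$ and $B_\rho=B(0,\rho)$. The area and perimeter of $\omega$ are $|\omega|$ and $\operatorname{per}\omega$. The time interval is $I=(0,\mathcal T)$. We use Korn's inequalities, including their uniformity for domains star-shaped with respect to a fixed disc (Oleinik *et al.*, 1992), and local elliptic estimates up to a smooth traction-free boundary (Agmon *et al.*, 1964).

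## 2. Problem formulation

Let $\Omega\subset\mathbb R^2$ be a bounded connected Lipschitz domain. Up to finitely many points, its boundary is divided into a clamped part $\Gamma_0$, a loaded part $\Gamma_1$ and a contact part $\Gamma_2$, each a finite union of open arcs. Throughout, $\Gamma_0$ and $\Gamma_2$ are nonempty, $\bar\Gamma_0\cap\bar\Gamma_2=\emptyset$, and the outward normal $n$ on $\Gamma_2$ is the restriction of a Lipschitz field. We put $\tau=n^\perp$, $v_N=v\cdot n$ and $v_T=v\cdot\tau$.

The strain is $e(v)=\frac12(\nabla v+\nabla v^{\top})$ and the stress is

$$\sigma(v)=2\mu e(v)+\mu\frac{3-\kappa}{\kappa-1}(\operatorname{div}v)\,\mathrm{Id},$$

with constants $\mu>0$ and $\kappa>1$. The loads are $f\in H^1(I;L^2(\Omega;\mathbb R^2))$ and $p\in H^1(I;L^2(\Gamma_1;\mathbb R^2))$. We also regard $f$ as an element of $L^2(\Omega;H^1(I;\mathbb R^2))$, and Lebesgue points are understood in this sense.

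Assume $\bar B_{2R}\subset\Omega$. A *hole* is a Lipschitz Jordan domain $\omega$ with piecewise $C^\infty$ boundary and $\bar\omega\subset B_{R/4}$. The perforated body is $\Omega_\omega=\Omega\setminus\bar\omega$, and $\partial\omega$ is traction-free. The subscript is dropped when there is no hole.

**2.1. Variational formulation.** Set

$$F_\omega=\{v\in H^1(\Omega_\omega;\mathbb R^2):v=0\text{ on }\Gamma_0\},\qquad K_\omega=\{v\in F_\omega:v_N\le0\text{ on }\Gamma_2\},$$

$$a_\omega(u,v)=\int_{\Omega_\omega}\sigma(u):e(v)\,dx,\qquad L_\omega(t;v)=\int_{\Omega_\omega}f(t)\cdot v\,dx+\int_{\Gamma_1}p(t)\cdot v\,ds.$$

The space $\mathcal X$ of traces of $F_\omega$ on $\Gamma_2$ does not depend on $\omega$. We give it the quotient norm from $F$.

A *state at time $t$* is a pair $(u,\lambda)\in K_\omega\times L^\infty(\Gamma_2)$ with $|\lambda|\le1$ whose normal contact stress

$$\langle\sigma_N,v\rangle:=a_\omega(u,v)-L_\omega(t;v)+\int_{\Gamma_2}\lambda v_T\,ds \tag{1}$$

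satisfies

$$\langle\sigma_N,v\rangle\ge0\quad\forall v\in K_\omega,\qquad\langle\sigma_N,u\rangle=0. \tag{2}$$

By (2), $\sigma_N\in\mathcal X^*$ and $\langle\sigma_N,v\rangle$ depends only on $v_N$. It is the weak form of $\int_{\Gamma_2}\sigma_Nv_N\,ds$.

A *quasistatic solution* is a family of states $(u(t),\lambda(t))$, $t\in\bar I$, with $u\in H^1(I;F_\omega)$ and $\lambda\dot u_T=|\dot u_T|$ for almost all $t$. It *starts from static equilibrium* if $\lambda(0)u_T(0)=|u_T(0)|$. Solutions are obtained by time discretization (see Mielke and Roubíček, 2015). Our statements concern all solutions and do not require uniqueness.

**2.2. Topology optimization problem.** Following Myśliński (2012), fix domains $S\subset D$ and let $U_{\rm ad}$ consist of the domains $\tilde\Omega$ with

$$S\subset\tilde\Omega\subset D,\qquad{}^{\#}\tilde\Omega^c\le l,\qquad|\tilde\Omega|\le c_0,\qquad\operatorname{per}\tilde\Omega\le c_1.$$

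Here ${}^{\#}\tilde\Omega^c$ counts the components of $D\setminus\tilde\Omega$. We take $\tilde\Omega$ connected and Lipschitz, with the same boundary parts $\Gamma_0,\Gamma_1,\Gamma_2$ and with any remaining boundary traction-free. For a time $t$ and a weight $\phi\in H^1(D;\mathbb R^2)$, the problem is

$$\inf_{\tilde\Omega\in U_{\rm ad}}J_\phi(\tilde\Omega),\qquad J_\phi(\tilde\Omega)=\langle\sigma_N(t),\phi\rangle. \tag{3}$$

## 3. Topological sensitivity analysis

Let $V$ be the space of $H^1$ fields on $\Omega\setminus\bar B_R$ vanishing on $\Gamma_0$. Its dual $V^*\supset\mathcal X^*$ consists of loads acting away from the hole. Define $G_\omega:V^*\to F_\omega$ and the *free displacement* $d_\omega(t)\in F_\omega$ by

$$a_\omega(G_\omega b,v)=\langle b,v\rangle,\qquad a_\omega(d_\omega(t),v)=L_\omega(t;v)\qquad\forall v\in F_\omega.$$

Every state satisfies

$$u=d_\omega(t)+G_\omega(\sigma_N-\lambda\tau). \tag{4}$$

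Thus the hole enters the contact conditions only through $G_\omega$ and the trace of $d_\omega$. Adding $g$ to this trace has the same effect on the contact stresses as displacing the foundation by $-g$.

We consider two classes of body forces and associate with each a space $\Theta\subset H^1(I)$.

**(F1)** The map $x\mapsto f(x,\cdot)\in H^1(I;\mathbb R^2)$ is real analytic in $B_{2R}$. Then $\Theta$ is the closed span of the functions $f_i(x,\cdot)$, $x\in B_{2R}$, $i=1,2$.

**(F2)** In $B_{2R}$ we have $f(x,t)=\theta_0(t)f_0(x)$, where $f_0\in L^2$ does not vanish almost everywhere in any neighbourhood of $0$. Then $\Theta=\mathbb R\theta_0$.

Self-weight satisfies both conditions, with $\Theta$ the constants. Let $\Theta\otimes\mathcal X$ be the closed span in $H^1(I;\mathcal X)$ of the products $\theta\xi$, $\theta\in\Theta$, $\xi\in\mathcal X$.

**Definition 1.** Holes $\omega_\rho$, given for all small $\rho>0$, form a *vanishing family* if

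$$\omega_\rho\subset B_\rho,\qquad|B_\rho\setminus\omega_\rho|=o(\rho^2),\qquad\operatorname{per}\omega_\rho\to0\quad\text{as }\rho\to0.$$

**Theorem 1.** *Assume (F1) or (F2).*

*(i) There is a constant $C$ such that, for $\rho<R/4$ and every hole $\omega\subset B_\rho$,*

$$\|G_\omega-G\|_{\mathcal L(\mathcal X^*,\mathcal X)}+\operatorname{dist}_{H^1(I;\mathcal X)}(d_\omega-d,\ \Theta\otimes\mathcal X)\le C\rho^2.$$

*(ii) For every $g\in\Theta\otimes\mathcal X$ there is a vanishing family with $d_{\omega_\rho}\to d+g$ in $H^1(I;\mathcal X)$.*

The proof occupies the rest of this section. It uses the reciprocity relation

$$\langle b,d_\omega(t)\rangle=L_\omega(t;G_\omega b) \tag{5}$$

and its time derivative. **All estimates for the adjoint states $G_\omega b$ are uniform in $\|b\|_{V^*}\le1$.** Extend these states by zero into the hole. By (5), a change of the hole which changes them little in $V$ and in $L^2(\Omega)$ changes $d_\omega$ little in $H^1(I;V)$.

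**3.1. Estimates independent of the shape.**

**Lemma 1.** *For $\rho<R/4$ and every hole $\omega\subset B_\rho$,*

$$\|e(G_\omega b-Gb)\|_{L^2(\Omega_\omega)}\le C\rho,\qquad\|G_\omega-G\|_{\mathcal L(V^*,V)}\le C\rho^2, \tag{6}$$

$$\|d_\omega(t)-d(t)\|_V\le C\int_\omega|f(t)|\,dx+C\rho\,\|e(d_\omega(t))\|_{L^2(B_{2\rho}\setminus\omega)}, \tag{7}$$

*where $C$ does not depend on $\omega$ or $\rho$.*

*Proof.* The field $z=Gb$ and its derivatives are bounded in $B_{R/2}$. Take the Airy function of $\sigma(z)$ which vanishes at $0$ together with its gradient, and cut it off between $B_\rho$ and $B_{2\rho}$. This gives a symmetric divergence-free field $\Sigma$, supported in $B_{2\rho}$, with $|\Sigma|\le C$ and $\Sigma=\sigma(z)$ in $B_\rho$.

Extend $v\in F_\omega$ to an element of $F$. Then $\int_\omega\sigma(z):e(v)=-\int_{\Omega_\omega}\Sigma:e(v)$, and hence

$$\langle b,v\rangle=a_\omega(z,v)-\int_{\Omega_\omega}\Sigma:e(v)\,dx.$$

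The choice $v=G_\omega b-z$ gives the first bound in (6). In particular, $\|e(G_\omega b')\|_{L^2(B_{2\rho}\setminus\omega)}\le C\rho$ for $\|b'\|\le1$, so the choice $v=G_\omega b'$ gives the second. The choice $v=d_\omega(t)$ gives (7). ■

**3.2. Amplification by notches.** We recall the complex representation of solutions of the homogeneous Lamé system (Muskhelishvili, 1953):

$$2\mu v=\kappa\Phi-x\overline{\Phi'}-\overline\Psi,$$

with $\Phi,\Psi$ holomorphic. The functions $\Phi',\Psi'$ are linear expressions in the first and second derivatives of $v$. On a traction-free arc,

$$\overline\Phi+\bar x\Phi'+\Psi=\text{const}. \tag{8}$$

Both potentials are single-valued around a traction-free hole. Put

$$H[v]=\frac{\kappa+1}{2(\kappa-1)}\operatorname{div}v+i\operatorname{rot}v=\frac{\kappa+1}{2\mu}\Phi',\qquad h[v]=\operatorname{Re}H[v].$$

At a smooth traction-free boundary point, in the frame formed by the tangent and the normal,

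$$e(v)=h[v]E_0,\qquad E_0=\operatorname{diag}\Big(1,\frac{\kappa-3}{\kappa+1}\Big). \tag{9}$$

So $h[v]$ is the tangential strain there.

Fix an even function $\gamma\in C_c^\infty(-1,1)$ with $\gamma\ge0$ and $\gamma\not\equiv0$, and let $\Pi=\{X:X_2<-\gamma(X_1)\}$. There is a traction-free solution $Z$ in $\Pi$ with $\nabla Z-E_0\in L^2(\Pi)$. Indeed, the traction of $E_0X$ has compact support and zero resultant, so the Lax–Milgram lemma and Korn's inequality apply to the fields with square integrable gradient, modulo constants. Fields of bounded support are dense in that space, by cut-off and Poincaré's inequality on half-annuli. Hence $Z$ is unique up to a constant. Let $H_0=H[Z]$.

**Lemma 2.** *There are numbers $q_+>1$, $s_+\ge0$, $q_-\in(0,1)$ and $s_->0$ such that $H_0$ takes the values $q_+\pm is_+$ and $q_-\pm is_-$ on $\partial\Pi$.*

*Proof.* The function $H_0$ is holomorphic and continuous on $\bar\Pi$. Since $\nabla Z-E_0\in L^2$, we have $H_0-1\in L^2$ and, by local estimates, $H_0\to1$ at infinity.

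Suppose $H_0\equiv1$. Then (8) shows that $\Psi+c\bar X$ is constant on $\partial\Pi$ for some $c>0$. On the flat part $\bar X=X$, so $\Psi+cX$ is constant in $\Pi$. Hence $X_2$ is constant on $\partial\Pi$, which is false.

A positive harmonic function in a half-plane is at least $c/|X|$ far out in a sector, so it is not square integrable. Therefore $\operatorname{Re}H_0-1$ takes both signs. The set $H_0(\Pi)$ is open, bounded and connected, and its boundary lies in $H_0(\partial\Pi)\cup\{1\}$. A rightmost point of its closure gives $q_+>1$. The set also meets a line $\operatorname{Re}=q_-\in(0,1)$, and one of the two extreme points of this intersection is not real. Finally, reflection in the $X_2$-axis conjugates $H_0$. ■

Let $y$ be a smooth point of the boundary of a hole $\omega$. In positively oriented coordinates centred at $y$, the body is locally $\{x_2<\psi(x_1)\}$ with $\psi(0)=\psi'(0)=0$. Replacing $\psi$ by $\psi-\delta\gamma(\cdot/\delta)$ gives a notched hole $\omega_\delta$. For $Y\in\partial\Pi$, let $y_\delta$ be the point of the new boundary with abscissa $\delta Y_1$.

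**Lemma 3.** *Let $z=G_\omega b$ and $z_\delta=G_{\omega_\delta}b$. As $\delta\to0$, we have $\|z_\delta-z\|_{H^1(\Omega_{\omega_\delta})}=O(\delta)$ and*

$$z_\delta(y_\delta)\to z(y),\qquad H[z_\delta](y_\delta)\to H_0(Y)\,h[z](y)+i\operatorname{rot}z(y). \tag{10}$$

*Proof.* The new boundaries are uniformly Lipschitz graphs near $y$. Thus the Korn, Sobolev and extension constants are independent of $\delta$. Put $w_\delta=z_\delta-z$. For $v\in F_{\omega_\delta}$, extended to $\Omega_\omega$,

$$a_{\omega_\delta}(w_\delta,v)=\int_{\omega_\delta\setminus\omega}\sigma(z):e(v)\,dx\le C\delta\|v\|_{H^1}.$$

This proves the first claim.

The fields $W_\delta(X)=w_\delta(y+\delta X)/\delta$ therefore have gradients bounded in $L^2$. The rescaled boundaries converge locally smoothly to $\partial\Pi$, and the fields $z_\delta(y+\delta X)/\delta$ are traction-free solutions. By local estimates, a subsequence of them converges modulo constants, locally in $C^1$ up to the boundary. The limit is a traction-free solution $\tilde Z$ in $\Pi$ with $\nabla\tilde Z-\nabla z(y)\in L^2$. By (9) and uniqueness,

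$$\tilde Z=h[z](y)Z+\operatorname{rot}z(y)X^\perp+\text{const}.$$

This gives the second limit in (10). The argument also applies to bounded sequences $b=b_\delta$, after extracting a subsequence along which $\nabla z(y)$ converges. The limit is therefore uniform in $b$.

Finally, $\nabla w_\delta$ is bounded within distance $\delta$ of $y_\delta$, and $\|w_\delta\|_{L^4}\le C\delta$. Hence $|w_\delta(y_\delta)|\le C\delta^{1/2}$. ■

Thus a notch transforms the pair (tangential strain, rotation) by

$$(h,\vartheta)\mapsto(qh,\ \vartheta+sh),\qquad q+is=H_0(Y).$$

Make $j$ notches with the value $q_++is_+$, and then $j'\ge1$ notches with the value $q_-+is_-$, where $q_+^jq_-^{j'}\le1$. Centre each notch at the point produced by the preceding one, and take it sufficiently small. The rotation gains $\beta h$ with $\beta\ge q_+^js_-$, while the strain is not increased. The conjugate values reverse the sign of the gain.

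We conclude that, for arbitrarily large $\beta$ and either sign, there are a hole $\omega_1\supset\omega$ and a smooth point $y_1\in\partial\omega_1$ such that $z_1=G_{\omega_1}b$ satisfies

$$|z_1(y_1)|+|h[z_1](y_1)|+\big|\operatorname{rot}z_1(y_1)\mp\beta h[z](y)\big|\le C(\omega,y). \tag{11}$$

The constant does not depend on $\beta$. For each such $\beta$ the modification can be confined to an arbitrarily small disc about $y$, with arbitrarily small added perimeter and arbitrarily small $\|z_1-z\|_{H^1(\Omega_{\omega_1})}$.

**3.3. Attached weights.** Let $y$ again be a smooth point of the boundary of a hole $\omega$. Let $P\subset\omega$ be a piecewise smooth Lipschitz Jordan domain with $\bar P\cap\partial\omega=\{y\}$. Assume that near $y$ it is a right-angled sector with vertex $y$, bisected by the normal. For small $\delta$, the set $\omega^\delta=\omega\setminus\overline{P\cup B(y,\delta)}$ is a hole.

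**Lemma 4.** *Let $z=G_\omega b$ and $z^\delta=G_{\omega^\delta}b$. As $\delta\to0$, we have $z^\delta\to z$ in $H^1(\Omega_\omega)$, $\|z^\delta\|_{L^2(B(y,\delta))}\to0$, and*

$$z^\delta(x)=z(y)+(\operatorname{rot}z(y)+\vartheta_\delta)(x-y)^\perp+o(1)\quad\text{in }L^2(P),$$

*where $|\vartheta_\delta|\le C_0|h[z](y)|+o(1)$ and $C_0$ depends only on the material.*

*Proof.* Throughout, $C_0$ denotes constants depending only on the material. Let $\mathcal R(x)=z(y)+\operatorname{rot}z(y)(x-y)^\perp$, and extend $z$ smoothly across the boundary near $y$. Take a cut-off function $\chi$ equal to $1$ on $B(y,\delta)$, supported in $B(y,2\delta)$, with $|\nabla\chi|\le2/\delta$.

Define $\hat z=z$ in $\Omega_\omega$ and $\hat z=\mathcal R+\chi(z-\mathcal R)$ in the added material. For $w=z^\delta-\hat z$ and $v\in F_{\omega^\delta}$,

$$a_{\omega^\delta}(w,v)=-\int_{\omega\setminus\omega^\delta}\sigma(\hat z):e(v)\,dx.$$

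By (9) it follows that

$$\eta:=\|e(w)\|_{L^2(\Omega_{\omega^\delta})}\le C_0\delta|h[z](y)|+O(\delta^2).$$

In particular, $\|w\|_{H^1(\Omega_\omega)}=O(\delta)$.

Choose opposite right-angled sectors $S^+\subset P$ and $S^-\subset\Omega_\omega$ with vertex $y$ and fixed radius. Korn's inequality, which is scale invariant, gives rigid motions $\mathcal R^\pm$ and $\mathcal R^0$ with

$$\|\nabla(w-\mathcal R^\pm)\|_{L^2(S^\pm)}\le C_0\eta,\qquad\|w-\mathcal R^\pm\|_{L^4(S^\pm)}=O(\delta),$$

$$\|\nabla(w-\mathcal R^0)\|_{L^2(B(y,\delta))}+\delta^{-1}\|w-\mathcal R^0\|_{L^2(B(y,\delta))}\le C_0\eta.$$

Comparing these motions on $S^\pm\cap B(y,\delta)$, we obtain

$$|\operatorname{rot}(\mathcal R^\pm-\mathcal R^0)|\le C_0\eta/\delta,\qquad|(\mathcal R^\pm-\mathcal R^0)(y)|=O(\delta^{1/2}).$$

Moreover, $\mathcal R^-=O(\delta)$, and Korn's inequality on $P$ gives $\|w-\mathcal R^+\|_{H^1(P)}=O(\delta)$. The assertions follow with $\vartheta_\delta=\operatorname{rot}\mathcal R^+$. ■

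For a smooth point $y\in\partial\omega$, define $h_{\omega,y}\in V$ by $\langle b,h_{\omega,y}\rangle=h[G_\omega b](y)$. It depends continuously on $y$.

**Lemma 5.** *Let $\omega$ be a hole with $\bar\omega\subset B_\rho$, $\rho<R/4$. For $j=1,\dots,N$, let $y_j\in\partial\omega$ be smooth points, $x_j\in\omega$ Lebesgue points of $f$, and $\alpha_j\in\mathbb R$. For every $\varepsilon>0$ there is a hole $\omega'$ with $\bar\omega'\subset B_\rho$, $|\omega\setminus\omega'|<\varepsilon$, $\operatorname{per}\omega'\le4^N\operatorname{per}\omega$ and*

$$\Big\|d_{\omega'}-d_\omega-\sum_{j=1}^N\alpha_j\,\big[f(x_j,\cdot)\cdot(x_j-y_j)^\perp\big]\,h_{\omega,y_j}\Big\|_{H^1(I;V)}<\varepsilon. \tag{12}$$

*Proof.* First let $N=1$ and $\alpha\ne0$, and drop the index. Choose $\omega_1$ and $y_1$ as in (11), with the gain having the sign of $\alpha$. Take the notches so small that $y_1\to y$, $d_{\omega_1}\to d_\omega$ and $\operatorname{per}\omega_1\to\operatorname{per}\omega$ as $\beta\to\infty$.

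Let $P_0$ be the disc with centre $x$ and area $|\alpha|/\beta$. Join $y_1$ to $P_0$ by a simple polygonal arc in $\omega_1$ which starts along the normal. Its length can be kept below $\operatorname{per}\omega_1$: follow the boundary closely to the point nearest to $x$, and then go straight towards $x$. Thicken the arc to an arm with a right-angled tip at $y_1$, so thin that the integral of $\|f(x',\cdot)\|_{H^1(I)}$ over it is at most $\beta^{-2}$. Let $P$ be the union of the arm and $P_0$.

Apply Lemma 4 to $\omega_1$, $y_1$ and $P$, and call the resulting hole $\omega'$. Up to an error which tends to zero with $\delta$, (5) and (11) give

$$\langle b,d_{\omega'}-d_{\omega_1}\rangle=\int_Pf(x',\cdot)\cdot\Big[\beta\operatorname{sign}(\alpha)\,h[G_\omega b](y)\,(x'-y_1)^\perp+O(1)\Big]dx'.$$

The term $O(1)$ does not depend on time and is bounded independently of $\beta$ and $b$. As $\beta\to\infty$, the contribution of the arm tends to zero. Since $x$ is a Lebesgue point, the contribution of $P_0$ tends in $H^1(I;V)$ to the term in (12). It remains to choose $\beta$ large and then $\delta$ small. The new perimeter is at most $3\operatorname{per}\omega+o(1)$.

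For general $N$, first move the points slightly so that they are distinct. This changes the sum in (12) arbitrarily little, because $f$ is approximately continuous at its Lebesgue points. Then perform the construction $N$ times, each time avoiding the remaining points. By Lemmas 3 and 4 and local boundary estimates, each step changes the remaining elements $h_{\omega,y_j}$ arbitrarily little. ■

**3.4. The reference hole.** The coefficients $\alpha_j$ in Lemma 5 are arbitrary. We therefore need a hole whose tangential strains determine many derivatives of the adjoint state. Let $s=\frac12$ and $m\ge2$, and put

$$Y(\zeta)=\zeta+\frac sm\zeta^{-m}.$$

Since $|\zeta_1^{-m}-\zeta_2^{-m}|\le m|\zeta_1-\zeta_2|$ for $|\zeta_1|,|\zeta_2|\ge1$, this function maps $\{|\zeta|>1\}$ conformally onto the exterior of an analytic Jordan domain $O_m$. We have

$$B_{1-1/(2m)}\subset O_m\subset B_{1+1/(2m)},\qquad\operatorname{per}O_m\le3\pi.$$

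For a solution $v$ of the homogeneous Lamé system in $B_3$, let $Z_v=v+W$, where $W$ solves that system outside $\bar O_m$, $\nabla W\in L^2$, and $Z_v$ is traction-free on $\partial O_m$. As for $\Pi$, the field $W$ exists and is unique up to a constant. Local estimates give

$$\|h[Z_v]\|_{C(\partial O_m)}\le C_m\|v\|_{L^\infty(B_3)}. \tag{13}$$

Let $\mathcal P_k$ be the space of polynomial solutions of degree at most $k$, modulo rigid motions.

**Lemma 6.** *Let $k\ge1$, $m\ge2k+2$ and $x\in O_m$. If $v_1,v_2\in\mathcal P_k$ and*

$$\big(h[Z_{v_1}](Y),\,h[Z_{v_2}](Y)\big)\cdot(x-Y)^\perp=0\qquad\forall Y\in\partial O_m, \tag{14}$$

*then $v_1=v_2=0$ in $\mathcal P_k$.*

*Proof.* Write $U^*(\zeta)=\overline{U(1/\bar\zeta)}$ and $\Delta=Y'=1-s\zeta^{-m-1}$. Unless stated otherwise, the symbols $O(\cdot)$ refer to $\zeta\to\infty$.

*Step 1: the boundary condition.* Let $\Phi_j,\Psi_j$ be the potentials of $Z_{v_j}$. They grow at most with degree $k$. Put $U_j=\Phi_j\circ Y$ and $E_j=\Phi_j'\circ Y=U_j'/\Delta$. On the unit circle, (8) reads

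$$U_j^*=\text{const}-Y^*E_j-\Psi_j\circ Y.$$

The left side is holomorphic for $0<|\zeta|<1$ and the right side for $|\zeta|>1$, with at most poles at $0$ and $\infty$. Hence $U_j$ and $\Delta E_j$ are Laurent polynomials. Differentiating and using $(U_j^*)'=(Y^*)'E_j^*$, we get

$$(Y^*)'(E_j+E_j^*)+Y^*E_j'=O(\zeta^{k-1}).$$

Since $Y^*=\zeta^{-1}+\frac sm\zeta^m$ and $E_j=O(\zeta^{k-1})$, it follows that

$$E_j+E_j^*=-\frac\zeta mE_j'+O(\zeta^{k-m}),\qquad E_j^*=O(\zeta^{k-1}). \tag{15}$$

*Step 2: the hypothesis.* Put $A_\pm=E_1\pm iE_2$. By (14), the rational function $q=(A_++A_-^*)/(Y-x)$ is real on the unit circle, so $q^*=q$. By (15),

$$q\,(Y-x)=A_++A_-^*=-\frac\zeta mA_+'+O(\zeta^{k-m}), \tag{16}$$

$$q\,(Y^*-\bar x)=A_-+A_+^*=-\frac\zeta mA_-'+O(\zeta^{k-m}). \tag{17}$$

Relation (17) gives $q=O(\zeta^{k-m-1})$. Then (16) gives $A_+=c+O(\zeta^{k-m})$ for a constant $c$.

Let $Q=q\Delta\Delta^*$. The product $Q\,(Y-x)$ is a Laurent polynomial, and $Y\ne x$ for $|\zeta|\ge1$. Since $Q^*=Q$ and $Q=O(\zeta^k)$, the function $Q$ is a Laurent polynomial with exponents in $[-k,k]$.

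*Step 3: a formula for $A_+$.* We claim that

$$(\zeta^{m+1}-s)(A_+-c)=\frac{s}{1-s^2}\,Q\,\Big(\frac{m+1}m\zeta-x\Big). \tag{18}$$

The left side is a Laurent polynomial. It is $O(\zeta^{k+1})$ at infinity and, by (15), $O(\zeta^{1-k})$ at zero. Thus both sides have exponents in $[-k,k+1]$.

At a root of $\zeta^{m+1}=s$, the function $A_-^*$ is regular, $\Delta^*=1-s^2$ and $Y=\frac{m+1}m\zeta$. Multiplying the first equality in (16) by $\zeta^{m+1}\Delta$ shows that (18) holds at these $m+1>2k+1$ points. Hence it holds identically.

*Step 4: conclusion.* From (18) and the definition of $Q$,

$$A_+^*=\bar c-\frac{Q}{1-s^2}\Big(\frac{m+1}{m\zeta}-\bar x\Big)+O(\zeta^{k-m-1}),\qquad q\,(Y^*-\bar x)=-\frac Q{m\zeta}+O(\zeta^{k-m-1}).$$

The first equality in (17) now gives $A_-=-\bar c+M+O(\zeta^{k-m-1})$, where

$$M=Q\,\Big(\frac a\zeta-\frac{\bar x}{1-s^2}\Big),\qquad a=\frac{m+1}{m(1-s^2)}-\frac1m>0.$$

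The second gives $\zeta M'-Q/\zeta=O(\zeta^{k-m})$. The left side is a Laurent polynomial with exponents at least $-k-1>k-m$, so it vanishes.

Suppose $Q\ne0$. Since $Q^*=Q$, its lowest term is $Q_{-j}\zeta^{-j}$ with $j\ge0$. The coefficient of $\zeta^{-j-1}$ in $\zeta M'-Q/\zeta$ is then $-((j+1)a+1)Q_{-j}\ne0$, a contradiction.

Thus $Q=0$, and $E_j+E_j^*=0$ for $j=1,2$. By (15), $E_j$ is bounded in $|\zeta|>1$. Its real part vanishes on the circle, so it is an imaginary constant. By (8), $\Psi_j$ is constant, and $Z_{v_j}$ is rigid. The polynomial $e(v_j)$ is then square integrable outside $O_m$, so it is zero. ■

**3.5. Multipoles.** Let $\Lambda(v)$ be a finite linear combination of the numbers $\partial^\alpha e_{ij}(v)(0)$. The associated *multipole* $v_\Lambda\in V$ is defined by $\langle b,v_\Lambda\rangle=\Lambda(Gb)$.

**Lemma 7.** *Assume (F1) or (F2), and let $g$ be a finite sum of products $\theta v_\Lambda$ with $\theta\in\Theta$. Then there is a vanishing family with $d_{\omega_\rho}\to d+g$ in $H^1(I;V)$.*

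*Proof. Step 1: sampling the force.* For $\theta$ in a dense subspace of $\Theta$ there are integers $N_0,\nu\ge0$ with the following property. For all small $\rho$ there are Lebesgue points $x_1,\dots,x_{N_0}\in B_{\rho/2}$ and vectors $\beta_i\in\mathbb R^2$ such that

$$\sum_i\beta_i\cdot f(x_i,\cdot)\to\theta\ \text{ in }H^1(I),\qquad\sum_i|\beta_i|\,\|f(x_i,\cdot)\|_{H^1(I)}=O(\rho^{-\nu}). \tag{19}$$

Under (F2), one point with $f_0(x_1)\ne0$ suffices. Under (F1), the derivatives $\partial_x^\alpha f_j(0,\cdot)$ span a dense subspace, and we use difference quotients.

Consider one product $\theta v_\Lambda$ with such a $\theta$. Suppose that $\Lambda$ involves derivatives of $v$ of order at most $k_0\ge1$. Fix $k=k_0+\nu$ and $m\ge2k+2$.

*Step 2: the hole $\rho O_m$.* Put $z_\rho=G_{\rho O_m}b$ and $z=Gb$. For holes of fixed shape, Korn's inequality and scaling provide an extension into the hole which increases the $L^2$ norm of the strain by a bounded factor. Hence (6) gives $\|z_\rho-z\|_{H^1(\Omega_{\rho O_m})}=O(\rho)$, and $d_{\rho O_m}\to d$ in $H^1(I;V)$.

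Expand the potentials of $z_\rho$ in Laurent series in $2\rho<|x|<R$. The nonnegative powers define a solution $z_\rho^+$ in $B_R$. The remainder $z_\rho-z_\rho^+$ extends to the whole exterior of the hole, with gradient $O(|x|^{-2})$ at infinity. Thus, up to a constant,

$$z_\rho(\rho X)/\rho=Z_v(X),\qquad v(X)=z_\rho^+(\rho X)/\rho.$$

Cauchy's formula on $|x|=R/2$ shows that $\nabla z_\rho^+\to\nabla z$ in $\bar B_{R/4}$, with all derivatives. Let $T_\rho$ be the Taylor polynomial of $z_\rho^+$ of degree $k$, and put $\tilde T_\rho(X)=T_\rho(\rho X)/\rho$. By (13),

$$h[z_\rho](\rho Y)=h[Z_{\tilde T_\rho}](Y)+O(\rho^k)\quad\text{on }\partial O_m,\qquad\Lambda(T_\rho)\to\Lambda(z). \tag{20}$$

*Step 3: choice of the coefficients.* Let $x\in B_{\rho/2}$ and $\beta=(\beta^1,\beta^2)$. On $\mathcal P_k\times\mathcal P_k$ consider the functionals

$$\ell_Y(v_1,v_2)=\big(h[Z_{v_1}](Y),h[Z_{v_2}](Y)\big)\cdot(x-\rho Y)^\perp,\qquad Y\in\partial O_m.$$

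Lemma 6 and the compactness of $\bar B_{1/2}$ give $\max_Y|\ell_Y(v_1,v_2)|\ge c\rho\|(v_1,v_2)\|$, with $c>0$ independent of $x$ and $\rho$. Hence the convex hull of the functionals $\pm\ell_Y$ contains the dual ball of radius $c\rho$.

The functional $\Lambda_\rho(v)=\Lambda(\rho v(\cdot/\rho))$ has norm $O(\rho^{1-k_0})$ on $\mathcal P_k$. By Carathéodory's theorem,

$$\beta^1\Lambda_\rho(v_1)+\beta^2\Lambda_\rho(v_2)=\sum_j\alpha_j\ell_{Y_j}(v_1,v_2),\qquad\sum_j|\alpha_j|\le C|\beta|\rho^{-k_0},$$

with at most $2\dim\mathcal P_k+1$ terms. Insert $v_1=f_1(x,t)\tilde T_\rho$ and $v_2=f_2(x,t)\tilde T_\rho$. By (20),

$$\sum_j\alpha_j\big[f(x,t)\cdot(x-\rho Y_j)^\perp\big]h[z_\rho](\rho Y_j)=f(x,t)\cdot\big[\beta\,\Lambda(T_\rho)+O(|\beta|\rho^{\nu+1})\big],$$

where the remainder does not depend on $t$.

*Step 4: conclusion.* Sum this identity over the pairs $(x_i,\beta_i)$. By (19) and (20), we obtain a sum of the form appearing in (12) which tends to $\theta v_\Lambda$ in $H^1(I;V)$. Its number of terms $N$ is bounded independently of $\rho$. Several products are treated by adding such sums, with a common $m$.

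Lemma 5 with $\varepsilon=\rho^3$ now gives holes $\omega'\subset B_{\rho'}$, $\rho'=(1+1/m)\rho$, such that

$$d_{\omega'}\to d+g,\qquad\operatorname{per}\omega'\le4^N\,3\pi\rho,\qquad|B_{\rho'}\setminus\omega'|\le4\pi\rho^2/m+\rho^3.$$

Finally, use $\rho'$ as the parameter. Let $m\to\infty$, and let the functions $\theta$ approach given elements of $\Theta$, sufficiently slowly as $\rho'\to0$. ■

To remove the contact exactly we need pointwise control on $\Gamma_2$. Let $F^q$ denote the $W^{1,q}(\Omega)$ fields vanishing on $\Gamma_0$. We use the theorem of Herzog *et al.* (2011) on mixed problems, which in our setting states that for some $q\in(2,4]$ the form $a$ induces an isomorphism $F^q\to(F^{q'})^*$, where $1/q+1/q'=1$. By duality it also induces an isomorphism $F^{q'}\to(F^q)^*$. The space $F^q$ embeds compactly in $C(\bar\Omega;\mathbb R^2)$. In particular, volume and boundary loads in $L^2$ produce continuous displacements.

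Let $V_0$ consist of the fields $v\in V$ with $a(v,\psi)=0$ for all $\psi\in F$ vanishing near $\bar B_R$. It contains $d_\omega(t)-d(t)$ and $(G_\omega-G)b$. It also contains every multipole, because $b=a(\psi,\cdot)$ gives $Gb=\psi$ and $\Lambda(\psi)=0$.

Take a smooth $\chi$ which vanishes near $\bar B_R$ and equals $1$ outside $B_{2R}$. For $v\in V_0$, the field $\chi v$ is produced by a volume load of $L^2$ norm at most $C\|v\|_V$. Therefore

$$\|v\|_{C(\bar\Gamma_2)}\le C\|v\|_V\qquad\forall v\in V_0. \tag{21}$$

**Lemma 8.** *The traces of the multipoles are dense in $\mathcal X$ and in $C(\bar\Gamma_2;\mathbb R^2)$.*

*Proof.* We use the duality argument for Runge approximation (Lax, 1956). If $b\in\mathcal X^*$ annihilates all multipoles, the analytic field $e(Gb)$ vanishes to infinite order at $0$. So $Gb$ is rigid in $\Omega$. It vanishes on $\Gamma_0$, and hence $Gb=0$ and $b=0$.

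Now let $b$ be a vector measure on $\bar\Gamma_2$ annihilating all multipoles, and let $z\in F^{q'}$ be the solution with load $b$. Approximate $b$ weakly-$*$ by densities $b_j\in L^2(\Gamma_2;\mathbb R^2)$. By compactness, $b_j\to b$ in $(F^q)^*$. Hence $\Lambda(z)=\lim\langle b_j,v_\Lambda\rangle=0$ for every $\Lambda$, and $z=0$ as before. The traces of $F^q$ are dense in $C(\bar\Gamma_2;\mathbb R^2)$, so $b=0$. ■

*Proof of Theorem 1.* Split the load into the body force in $B_R$ and the rest. The response to the first part lies in $\Theta\otimes\mathcal X$, with or without the hole. The second part belongs to $H^1(I;V^*)$, and (6) applies to it. This proves (i).

By Lemma 8, the sums considered in Lemma 7 are dense in $\Theta\otimes\mathcal X$. A diagonal choice of families gives (ii). ■

## 4. Contact stress and the optimal value

**4.1. Attainable contact stresses.**

**Theorem 2.** *Assume (F1) or (F2).*

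*(a) Suppose that $\Theta$ contains a function positive on $\bar I$, as it does for self-weight. Then there is a vanishing family such that, for small $\rho$, every state in $\Omega_{\omega_\rho}$ at every time satisfies $u_N<0$ on $\Gamma_2$ and $\sigma_N=0$.*

*(b) Let $\varpi\in C(\bar I;L^2(\Gamma_2))$ be nonnegative. Suppose either that $\Theta=H^1(I)$, or that (F2) holds with $\theta_0>0$ on $\bar I$ and $f=\theta_0f_0$, $p=\theta_0p_0$, $\varpi=\theta_0\varpi_0$ everywhere, with $f_0,p_0,\varpi_0$ independent of time. Then there is a vanishing family along which all quasistatic solutions starting from static equilibrium satisfy*

$$\sup_{t\in\bar I}\Big(\|u(t)\|_{\mathcal X}+\|\sigma_N(t)+\varpi(t)n\|_{\mathcal X^*}\Big)\to0.$$

For example, $\Theta=H^1(I)$ for $f(x,t)=(0,-e^{x_1t})$, since $\Theta$ then contains all polynomials.

*Proof.* Write $d_\rho$ and $G_\rho$ for $d_{\omega_\rho}$ and $G_{\omega_\rho}$.

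(a) Choose $\theta\in\Theta$ with $\theta\ge1$. By Lemma 8 there is a multipole with $v_\Lambda\cdot n\le-1$ on $\bar\Gamma_2$. The fields $d(t)-G(\lambda\tau)$ are bounded on $\bar\Gamma_2$ by a constant $M$, uniformly in $t$ and $|\lambda|\le1$. Apply Lemma 7 with $g=(M+2)\theta v_\Lambda$. By (6) and (21), for small $\rho$,

$$\big(d_\rho(t)-G_\rho(\lambda\tau)\big)\cdot n\le-1\quad\text{on }\Gamma_2$$

for all such $t$ and $\lambda$.

For given $t$ and $\lambda$, conditions (1) and (2) characterize $u$ as the minimizer of a strictly convex quadratic functional over $K_{\omega_\rho}$. The unconstrained minimizer is $d_\rho(t)-G_\rho(\lambda\tau)$, and it lies in $K_{\omega_\rho}$. It therefore equals $u$, and $\sigma_N=0$.

(b) We may assume that $\varpi\in H^1(I;L^2(\Gamma_2))$ and $\dot\varpi\le c(t)\varpi$ with $0\le c\in L^1(I)$. In the second case this holds with $c=|\dot\theta_0|/\theta_0$. In the first case we approximate $\varpi$ by smooth strictly positive functions and make a diagonal choice.

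Put $r^*=-\varpi n\in H^1(I;\mathcal X^*)$. In both cases $d+Gr^*\in\Theta\otimes\mathcal X$. Theorem 1 gives a vanishing family with $d_\rho\to-Gr^*$.

The operator $G:\mathcal X^*\to\mathcal X$ is symmetric and coercive. By (6), the inverses $\mathcal A_\rho$ of $G_\rho:\mathcal X^*\to\mathcal X$ are uniformly bounded and coercive for small $\rho$, and they converge to the inverse of $G$. Let $\xi$ be the trace of $u$ and put $r=\sigma_N-\lambda\tau$. Then (4) becomes

$$r=\mathcal A_\rho\xi+r^*+\varepsilon_\rho,\qquad\varepsilon_\rho\to0\ \text{ in }H^1(I;\mathcal X^*). \tag{22}$$

By (2), the function $t'\mapsto\langle\sigma_N(t),\xi(t')\rangle$ is minimal at $t'=t$. Hence $\langle\sigma_N,\dot\xi\rangle=0$ and $\langle r,\dot\xi\rangle=-\int_{\Gamma_2}|\dot\xi_T|\,ds\le0$ for almost all $t$. The initial condition gives $\langle r(0),\xi(0)\rangle\le0$.

Set $\mathcal E=\frac12\langle\mathcal A_\rho\xi,\xi\rangle+\langle r^*,\xi\rangle$. Both terms are nonnegative, and $\langle\dot r^*,\xi\rangle\le c\langle r^*,\xi\rangle$ because $\xi_N\le0$. The quantity $\mathcal E+\langle\varepsilon_\rho,\xi\rangle$ is nonpositive at $t=0$, and its derivative is at most $c\mathcal E+\langle\dot\varepsilon_\rho,\xi\rangle$. Therefore

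$$\mathcal E(t)\le C\|\varepsilon_\rho\|_{H^1(I;\mathcal X^*)}\sup_{\bar I}\|\xi\|_{\mathcal X}+\int_0^tc\,\mathcal E\,dt'.$$

Gronwall's lemma yields $\sup\|\xi\|_{\mathcal X}\le C\|\varepsilon_\rho\|_{H^1(I;\mathcal X^*)}$. By (22), $r\to r^*$ uniformly in time. Finally, $\langle\sigma_N,v\rangle=\langle r,v_Nn\rangle$, and the map $v\mapsto v_Nn$ is bounded on $\mathcal X$. Hence $\sigma_N\to r^*$. ■

**4.2. The optimal value.** The next result does not require (F1) or (F2). It holds whichever initial condition and solution are assigned to each domain.

**Theorem 3.** *Fix $t\in\bar I$. Suppose that $\Omega\in U_{\rm ad}$, ${}^{\#}\Omega^c<l$, $\operatorname{per}\Omega<c_1$, and that $f(\cdot,t)$ does not vanish almost everywhere in $\Omega\setminus\bar S$.*

*(a) If $\phi_N\le0$ almost everywhere on $\Gamma_2$, the infimum in (3) is $0$ and is attained.*

*(b) Otherwise the infimum is $-\infty$.*

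*In both cases it suffices to use domains obtained from $\Omega$ by removing one hole whose diameter and perimeter are below any prescribed positive bound.*

*Proof.* Place the origin at a point of $\Omega\setminus\bar S$ in the essential support of $f(\cdot,t)$, and take $\bar B_{2R}\subset\Omega\setminus\bar S$. The states at time $t$ depend only on the loads at that time. We may therefore freeze the loads, so that (F2) holds with $\theta_0=1$. For any vanishing family, $\Omega_{\omega_\rho}\in U_{\rm ad}$ when $\rho$ is small.

In case (a), (2) gives $J_\phi\ge0$ on $U_{\rm ad}$, and Theorem 2(a) gives domains with $J_\phi=0$.

In case (b), let $r^*=-M\,\mathbf 1_{\{\phi_N>0\}}\,n$ with $M>0$. Choose a vanishing family with $d_\rho\to-Gr^*$, and take $\rho$ so small that (22) holds with $\|\varepsilon_\rho\|_{\mathcal X^*}\le1$. Every state satisfies

$$\langle r,\xi\rangle=-\int_{\Gamma_2}\lambda\xi_T\,ds\le C\|\xi\|_{\mathcal X},\qquad\langle r^*,\xi\rangle\ge0.$$

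By (22), $\|\xi\|_{\mathcal X}\le C$ with $C$ independent of $M$. Hence

$$J_\phi(\Omega_{\omega_\rho})=\langle r+\lambda\tau,\phi\rangle\le-M\int_{\Gamma_2}\max(\phi_N,0)\,ds+C,$$

and $M$ is arbitrary. ■

The weights used by Myśliński (2012) have nonpositive components. For a heavy body resting on a horizontal foundation, $n=(0,-1)$ and $\phi_N=-\phi_2\ge0$. Under the hypotheses of Theorem 3, problem (3) then has no solution unless $\phi_N=0$ on $\Gamma_2$, in which case $J_\phi$ is identically zero. There is no conflict with the density theorem of Chambolle (2003). What fails on $U_{\rm ad}$ is a uniform bound for the work of the body force in terms of the energy norm.

## 5. Conclusions

For locally analytic or separated body forces, the limit effects of one shrinking hole on the contact boundary are exactly the elements of $\Theta\otimes\mathcal X$. They are attained by holes which differ from discs by an area $o(\rho^2)$. Bounds on the volume, the perimeter and the number of holes therefore do not by themselves make contact stress minimization well posed under self-weight.

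The effect has no counterpart for the Laplace equation. There the maximum principle bounds the adjoint states near any insulated hole, so a source supported in $B_\rho$ has an effect of order at most $\int_{B_\rho}|f|$. In elasticity the rotation in (11) is unbounded, and an arm converts it into a displacement.

By (7), a nonzero limit effect forces the strain energy of the free displacement near the hole to grow at least like $\rho^{-2}$. The constructed holes are thus admissible competitors in the linear model rather than practical designs. The same estimate shows how to exclude them. Under a uniform bound on that energy, a hole of any shape in $B_\rho$ changes the distant free displacement by $O(\rho)$. A description of the limit effects for arbitrary time-dependent $f$ remains open.
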